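\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\prv}{\mathsf{prev}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\TreeSwap}{\mathtt{TreeSwap}}
\newcommand{\PlanSwap}{\mathtt{PlanSwap}}

\title{Swap Regret with a Second Opinion:\\ Tight Bounds for Deviations that See More than One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who plays distributions over $N$ actions can reach any constant swap regret in $\mathrm{poly}\log N$ rounds \cite{DDFG24,PR24}. A swap function sees one sample from the learner's distribution. We ask what happens when it sees $k$ samples. For every fixed $k\ge2$ we determine the minimax regret up to a constant factor: it is $\min\{1,\sqrt{N^k\log N/T}\}$. A second sample therefore raises the number of rounds from $\mathrm{poly}\log N$ to $\Theta(N^2\log N)$ at small constant accuracy, and $k=1$ is the only value at which the classical fixed-point algorithm is suboptimal.

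We also locate the transition. If the deviation sees one sample and a signal with $N^{o(1)}$ values, a new algorithm reaches any constant regret in $N^{o(1)}$ rounds. For every $\gamma\in(0,1]$, some signal with $N^\gamma$ values forces $\Theta(N^{1+\gamma}\log N)$ rounds. Finally, the reduction from swap regret to external regret for infinite classes fails with two samples, already at Littlestone dimension one, and we identify the only obstruction.
\end{abstract}

\section{Introduction}
Notions of regret in online learning are ordered by how much a deviation is allowed to know. For \emph{external regret} it knows nothing, and must play a fixed action. For \emph{swap regret} it sees the action drawn by the learner, and may replace it according to a fixed rule. The second notion underlies correlated equilibrium, and for a long time the extra knowledge appeared expensive. With $N$ actions, external regret $\ep$ takes $O(\log N/\ep^2)$ rounds, while the algorithm of Blum and Mansour \cite{BM07} takes $O(N\log N/\ep^2)$ rounds to reach swap regret $\ep$. The latter bound is tight for learners who must play concrete actions \cite{Ito20}.

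Dagan, Daskalakis, Fishelson and Golowich \cite{DDFG24}, and independently Peng and Rubinstein \cite{PR24}, found that a learner who plays distributions needs only $(\log(N)/\ep)^{O(1/\ep)}$ rounds. This holds even if the adversary sees each distribution before choosing the rewards. The algorithm $\TreeSwap$ of \cite{DDFG24} also shows that every class with vanishing external regret has vanishing swap regret.

\subsection{Swap regret: what may the deviation see?}
Once the learner plays a distribution $x_t$, there is no evident reason to show the deviation exactly one sample from it. Define the \emph{$k$-sample swap regret} against rewards $u_1,\dots,u_T\in[0,1]^N$ as
\[
\max_{\pi:[N]^k\to[N]}\ \frac1T\sum_{t=1}^T\Big(\E_{a_1,\dots,a_k\sim x_t}\,u_t[\pi(a_1,\dots,a_k)]-\langle u_t,x_t\rangle\Big),
\]
where the samples are independent. This is external regret for $k=0$ and swap regret for $k=1$. To interpret $k=2$, suppose that $x_t$ describes the recommendations made to a large population on day $t$. Low swap regret means that users cannot profit from reinterpreting their own recommendations. Low two-sample swap regret means that they cannot profit even after comparing notes with a random other user. \emph{Does the exponential speedup survive a second sample?}

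\paragraph{Earlier work.} The fixed-point method \cite{SL07,GGM08} runs exponential weights over all maps $\pi$, and needs $O(N^k\log N/\ep^2)$ rounds. At constant $\ep$ this is tight for $k=0$ and exponentially loose for $k=1$. For $k\ge2$ we know of no earlier lower bound on the number of rounds other than those for $k=1$. Lower bounds for swap regret in large action spaces \cite{DDFG24,PR24,DFG24,ADF26} become superpolylogarithmic in the number of actions only as $\ep\to0$.

The closest work is that of Zhang, Anagnostides, Farina and Sandholm \cite{ZAFS24} on low-degree deviations in extensive-form games. They show that quadratic deviations are PPAD-hard to handle for a learner restricted to behavioral strategies, and they avoid the hardness by letting the learner mix. Hazan and Kale \cite{HK07} showed that regret minimization is computationally equivalent to finding fixed points of the deviations. Fixed points play a similar role in deterministic calibration \cite{KF08,FH18}, which is also computationally hard \cite{HK12}. These hardness results do not limit the number of rounds needed by a computationally unbounded learner.

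\subsection{Main results: a threshold and tight bounds above it}
We first show that a small amount of extra information is harmless. Suppose that the deviation sees its sample $a$ together with a signal in $[B]$. The law of the signal is known to the learner, and may depend arbitrarily on $a$ and continuously on $x_t$. For example, the signal may say whether a second sample equals $a$.

\begin{theorem}[Informal version of Theorem \ref{thm:upper}]\label{thm:i-upper}
For every such signal, a deterministic learner guarantees regret at most $\ep$ whenever $T\ge B^{O(1/\ep^2)}\cdot(\log(N)/\ep)^{O(1/\ep)}$.
\end{theorem}

\paragraph{Tight lower bounds.} Our main result is that a whole second sample removes the speedup entirely.

\begin{theorem}[Several samples]\label{thm:k}
Fix $k\ge2$. For all $N\ge2$ and $T\ge1$, the minimax $k$-sample swap regret is
\[
\Theta_k\Big(\min\Big\{1,\sqrt{N^k\log N/T}\Big\}\Big).
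\]
\end{theorem}

One might have expected $N^{k-1}$ here, since the first sample costs almost nothing by itself. In fact the first sample costs a full factor of $N$ as soon as the deviation receives $\gamma\log N$ further bits, for any $\gamma>0$.

\begin{theorem}[Part of a second sample]\label{thm:B}
Fix $\gamma\in(0,1]$, and let $N\ge2$ and $N^\gamma\le B\le N$. Suppose that the deviation sees $a_1$ and $\min\{a_2,B\}$, where $a_1,a_2\sim x_t$. For all $T\ge1$, the minimax regret is
\[
\Theta_\gamma\Big(\min\Big\{1,\sqrt{NB\log N/T}\Big\}\Big).
\]
\end{theorem}

\paragraph{Application: infinite classes.} Finite Littlestone dimension suffices for vanishing swap regret \cite{DDFG24}. With two samples it does not.

\begin{corollary}[Informal version of Theorem \ref{thm:infinite}]
For the class of point functions on $\mathbb N$, which has Littlestone dimension one, every learner can be forced to have two-sample swap regret $\Omega(1)$ at every horizon. A Littlestone class that contains no copy of this class has vanishing $k$-sample swap regret for every $k$.
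\end{corollary}

\subsection{Proof sketch of the upper bound}
$\TreeSwap$ mixes learners that operate at different time scales. Swapping the actions of one level produces a comparator for the next level, so the regrets telescope. A signal breaks this argument, because it depends on $x_t$ and therefore changes in every round. We restore the argument by enlarging the comparator class from one level to the next. Level $i$ learns over \emph{plans}, which start at an action and revise it $i$ times in response to signals. A deviation turns a plan of depth $i$ into a plan of depth $i+1$. Since the outcome of a plan depends on $x_t$, the learner chooses $x_t$ as a fixed point.

\subsection{Proof sketch for the lower bounds}
A deviation $\pi$ induces a polynomial map $\phi$ of degree $k$ from the simplex to itself. As in \cite{HK07}, rewards in the direction $\phi(x_t)-x_t$ create regret until the learner finds an approximate fixed point. For $k=1$ this takes $O(1/\ep)$ evaluations of $\phi$, by averaging iterates. For $k\ge2$ we hide all approximate fixed points at the end of a path of length $\Omega(N^k)$.

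The idea of placing a path inside a Brouwer map is due to Hirsch, Papadimitriou and Vavasis \cite{HPV89}. It was developed for Nash equilibria in \cite{Rub16,GR18}, and infinite-dimensional Lipschitz maps without approximate fixed points go back to \cite{BS83}. Our difficulty is that the map must have degree $k$, possibly $2$, and must be induced by a rule that outputs one action. We also cannot lose more than a constant factor in the path length or the accuracy. There are four steps.
\begin{enumerate}
\item We define a path-following map on vectors with two nonzero coordinates.
\item We approximate it by formulas of constant size acting on independent samples. A formula cannot reuse a sample, but it can repeatedly recover the mode of a concentrated distribution.
\item We give each node of the formulas its own pool of actions, and let $\pi$ move mass between pools, in the style of a population protocol \cite{AAD06}. At an approximate fixed point, the pools evaluate the formulas correctly.
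\item We split each digit of the path's description into two random shares and add noise to the rewards. Learning one step of the path then takes $\Omega(\log N/\ep^2)$ rounds.
\end{enumerate}

\subsection{Discussion}
At small constant accuracy, the worst signal with $B$ values costs $N^{o(1)}$ rounds if $B=N^{o(1)}$, and $\Theta(NB\log N)$ rounds if $B=N^\gamma$. The accuracy at which the second statement begins to hold must depend on $\gamma$, by Theorem \ref{thm:i-upper}. Our constants are very small, and we do not determine this dependence.

The lower bounds use the fact that the adversary sees $x_t$, as it does in the model of \cite{DDFG24}. In particular they hold for deterministic learners against fixed reward sequences. Some such assumption is necessary. If the learner may draw $x_t$ from a hidden lottery, and regret is averaged over the lottery, then she can run $\TreeSwap$ with distributions as her actions.

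\paragraph{Outline of the paper.} Section \ref{sec:prelim} defines the model, and Section \ref{sec:upper} proves the upper bound. Section \ref{sec:lower} proves Theorems \ref{thm:k} and \ref{thm:B} together. Section \ref{sec:infinite} treats infinite classes.

\section{Preliminaries}\label{sec:prelim}
In round $t$ the learner announces $x_t\in\Delta_N$. The adversary then reveals $u_t\in[0,1]^N$, and the learner earns $\langle u_t,x_t\rangle$. We write $e_a$ for the point mass at $a$, and $s^+=\max\{s,0\}$.

\begin{definition}
A \emph{channel} with $B$ values is a map $g:[N]\times\Delta_N\to\Delta_B$ that is continuous in its second argument. A \emph{deviation} is a map $\pi:[N]\times[B]\to[N]$. Let $\phi_\pi(x)$ be the law of $\pi(a,\sigma)$, where $a\sim x$ and $\sigma\sim g(a,x)$. The \emph{regret} with respect to $g$ is
\[
\max_\pi\frac1T\sum_{t=1}^T\langle u_t,\phi_\pi(x_t)-x_t\rangle .
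\]
The \emph{minimax regret} is the smallest expected regret that a possibly randomized learner, who knows $g$ and $T$, can guarantee against all adversaries.
\end{definition}

The $k$-sample swap regret corresponds to the signal $(a_2,\dots,a_k)$, so that $B=N^{k-1}$. Allowing randomized deviations does not change the maximum.

We use two standard facts \cite{CBL06}. Exponential weights over $K$ experts has average external regret at most $\sqrt{\ln K/(2M)}$ on every sequence of $M$ reward vectors in $[0,1]^K$. With at least two actions, the minimax external regret is $\Omega(1/\sqrt T)$.

\begin{lemma}[Fixed-point method \cite{SL07,GGM08}]\label{lem:classic}
For every channel with $B$ values, the minimax regret is at most $\min\{1,\sqrt{NB\ln N/(2T)}\}$.
\end{lemma}
\begin{proof}
Run exponential weights over the $N^{NB}$ deviations, with rewards $\langle u_t,\phi_\pi(x_t)\rangle$. By Brouwer's theorem we can choose $x_t$ to be a fixed point of the current mixture of the maps $\phi_\pi$. The learner then earns exactly the reward of that mixture.
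\end{proof}

\section{An upper bound for deviations that see a short signal}\label{sec:upper}
Fix a channel $g$. A \emph{plan of depth $i$} is a complete $B$-ary tree of depth $i$ with an action at each node. To execute a plan $\tau$ at $x\in\Delta_N$, start at the root. At an internal node labeled $a$, draw $\sigma\sim g(a,x)$ and move to child $\sigma$. Let $\psi_\tau(x)$ be the law of the label of the leaf that is reached. This is a continuous function of $x$.

\paragraph{The algorithm $\PlanSwap(M,D)$.} Let $T=M^D$. For $0\le i\le D$, divide the rounds into \emph{level-$i$ blocks} of length $M^{D-i}$.
\begin{enumerate}
\item For each $i<D$ and each level-$i$ block, start a new instance of exponential weights over the plans of depth $i$. Let $w_{i,t}$ be its distribution in round $t$.
\item In round $t$, play a solution $x_t$ of $x=\frac1D\sum_{i<D}\E_{\tau\sim w_{i,t}}\psi_\tau(x)$, which exists by Brouwer's theorem. Assign each plan the reward $r_t(\tau)=\langle u_t,\psi_\tau(x_t)\rangle$.
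\item At the end of each level-$(i+1)$ block, update the level-$i$ instance with the average of $r_t$ over that block.
\end{enumerate}
The schedule and the telescoping sum below are those of \cite{DDFG24,PR24}.

\begin{theorem}\label{thm:upper}
$\PlanSwap(M,D)$ has regret at most $1/D+\sqrt{DB^{D-1}\ln N/(2M)}$. Consequently, for $\ep\le1/2$, regret $\ep$ is attainable for all $T\ge B^{O(1/\ep^2)}(\log(N)/\ep)^{O(1/\ep)}$.
\end{theorem}
\begin{proof}
Let $A_i=\frac1T\sum_t\E_{\tau\sim w_{i,t}}r_t(\tau)$. By the choice of $x_t$, the learner's average reward is $\frac1D\sum_{i<D}A_i$. For $0\le i\le D$, let $S_i\in[0,1]$ be the average reward obtained by using the best plan of depth $i$ in each level-$i$ block. A plan of depth less than $D$ has at most $DB^{D-1}$ nodes, so
\[
S_i-A_i\le\sqrt{DB^{D-1}\ln N/(2M)}\qquad(i<D).
\]

Fix a deviation $\pi$. Extend each plan $\tau$ to a plan $\tau\pi$ by giving each leaf labeled $a$ the children $\pi(a,1),\dots,\pi(a,B)$. A sample from $x_t$ can be drawn by choosing $i$ uniformly and executing $\tau\sim w_{i,t}$ at $x_t$. Therefore
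\[
\langle u_t,\phi_\pi(x_t)\rangle=\frac1D\sum_{i<D}\E_{\tau\sim w_{i,t}}r_t(\tau\pi).
\]
Since $w_{i,t}$ is constant on level-$(i+1)$ blocks, the time average of the $i$th expectation is at most $S_{i+1}$. The regret is thus at most $\frac1D\sum_{i<D}(S_i-A_i)+(S_D-S_0)/D$, which proves the first claim.

For the second, take $D=\lceil3/\ep\rceil$ and $M=\lceil5DB^{D-1}\ln N/\ep^2\rceil$, and restart every $M^D$ rounds. If $T\ge3M^D/\ep$, the unfinished run contributes at most $\ep/3$.
\end{proof}

\section{A tight lower bound for deviations that see more}\label{sec:lower}
Fix $d\ge1$ and radices $q_1,\dots,q_d\ge2$. A \emph{word} is an element of $W=\BZ_{q_1}\times\dots\times\BZ_{q_d}$, and $n=|W|$. In this section, \emph{bounded} means bounded in terms of $d$ alone.

The hidden object is an ordering $v_0,\dots,v_{n-1}$ of $W$ with $v_0=0$. Write $\last=v_{n-1}$. Let $\nxt$ and $\prv$ be the successor and predecessor maps, with $\nxt(\last)=\last$ and $\prv(0)=0$. We call each digit of each word $\nxt(v)$ or $\prv(v)$ a \emph{secret}, so there are $2dn$ secrets. Each secret is written as the sum of two \emph{shares} in its group $\BZ_{q_j}$. The ordering and the shares are arbitrary until Section \ref{sec:adversary}.

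\subsection{A path-following map}
For each word $v$ take two standard basis vectors $\bl_v$ and $\br_v$, on the \emph{left} and \emph{right} sides of $\mathbb R^W\times\mathbb R^W$. Let
\[
Z=\{\alpha\bl_v+\beta\br_w:\ v,w\in W,\ \alpha,\beta\in[0,1]\}.
\]
This is a union of squares indexed by pairs $(v,w)$.

\begin{lemma}\label{lem:map}
There are an absolute constant $\ep_0\in(0,1]$ and a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that, for every ordering, some map $F:Z\to Z$ has the following properties.
\begin{enumerate}
\item[(a)] $F(\alpha\bl_v+\beta\br_w)$ is a combination of basis vectors indexed by the list $(0,v,\prv(v),w,\nxt(w))$. Its coefficients depend only on $\alpha$, $\beta$, and the pattern of equalities in the list. The entries $v,\prv(v)$ are not needed if $\alpha=0$, and the entries $w,\nxt(w)$ are not needed if $\beta=0$.
\item[(b)] If $\|z-z'\|_1\le\delta$, then $\|F(z)-F(z')\|_1\le\omega(\delta)$.
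\item[(c)] If $\|F(z)-z\|_1<\ep_0$, then $\br_\last$ has a positive coefficient in $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p:[0,2n-1]\to Z$ be the piecewise linear path that visits $\bl_{v_0},\br_{v_0},\bl_{v_1},\br_{v_1},\dots$ at the integers. It is injective. Extend it to $\mathbb R$ by making it constant beyond each end.

For $z\ne0$, let $\rho=\|z\|_1$ and $\theta=z/\rho$. If $\theta=p(s)$ with $s\in[0,2n-1]$, put $h=1$. Otherwise $\theta=(1-\xi)\bl_v+\xi\br_w$ lies inside a segment that the path does not use. In that case put $h=|1-2\xi|$, and let $s$ be the integer in $[0,2n-1]$ at which $p$ visits the endpoint nearer to $\theta$. In both cases put $\chi=h(1-s)^+$. Define $F(0)=\bl_0$ and
\[
F(z)=\begin{cases}
\max\{1-4\rho,\ \chi\}\cdot\bl_0 & 0<\rho\le1/4,\\
\max\{(4\rho-1)h,\ \chi\}\cdot p(s-1) & 1/4\le\rho\le1/2,\\
h\cdot p(s+\min\{1,8\rho-5\}) & 1/2\le\rho.
\end{cases}
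\]
The cases agree where they overlap, because $\chi\le h$ and because $\chi>0$ implies $p(s-1)=\bl_0$. Within a square, $s$ jumps only where $h=0$. Hence $F$ is continuous on each square.

The map moves $s$ by at most one. The segment from $\bl_v$ to $\br_w$ belongs to the path exactly when $v=w$ or $v=\nxt(w)$, and the ends of the path are recognized by $v=0$ and $\nxt(w)=w$. This gives (a).

There are finitely many equality patterns, so the squares share a modulus of continuity. The coordinatewise minimum of $z$ and $z'$ lies in a square with $z$ and in a square with $z'$, and is within $\|z-z'\|_1$ of both. This gives (b).

Suppose that $F(z)=z$. Then $z\ne0$ and $z$ is a multiple of a point on the path, so $\theta=p(s)$ and $h=1$. If $\rho\le1/2$, comparing directions gives $s=0$. But then $\chi=1$ and $\|F(z)\|_1=1\ne\rho$. So $\rho>1/2$, and $\rho=\|F(z)\|_1=1$. Then $p(s+1)=p(s)$, which means that $z=\br_\last$.

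Thus $\|F(z)-z\|_1$ has a positive minimum on every square with $w\ne\last$, and this minimum depends only on the pattern. These squares cover all points at which the coefficient of $\br_\last$ is zero. This gives (c).
\end{proof}

\subsection{Evaluating the map from independent samples}
There are $2d$ \emph{registers}, one for each side and each digit position $j$. A register $R$ holds a distribution $y_R$ on $\BZ_{q_j}\cup\{\bot\}$. Its \emph{mode} is a most likely element of $\BZ_{q_j}$, and $p_R$ is the mass of the mode. Let $v$ and $w$ be the words spelled by the left and right modes. The registers encode the point
\begin{equation}\label{eq:decode}
z(y)=\Big(3\min_{R\text{ left}}p_R-2\Big)^+\bl_v+\Big(3\min_{R\text{ right}}p_R-2\Big)^+\br_w .
\end{equation}

A \emph{formula} is a rooted tree. Each leaf draws two fresh samples from one register, and returns their common value if they agree and $\bot$ otherwise. Each internal node, or \emph{gate}, applies a function to the outputs of its children. A gate may be randomized if its output alphabet has bounded size. A \emph{lookup} is a gate with $d$ children. It reads their outputs as a word and returns a specified share of a specified secret of that word, or $\bot$ if some input is $\bot$. We write $\Phi(y)$ for the law of the output of a formula $\Phi$.

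\begin{lemma}\label{lem:formula}
There are a constant $\delta>0$ and formulas $\Phi_R$ of bounded size, one for each register, with the following properties.
\begin{enumerate}
\item[(a)] Gates other than lookups have at most two children, and do not depend on the ordering or the shares. Each node has at most $\max_jq_j+O_d(1)$ possible outputs, and the root of $\Phi_R$ is a gate with the alphabet of $R$.
\item[(b)] If $\|\Phi_R(y)-y_R\|_1\le\delta$ for every $R$, then the right modes of $y$ spell $\last$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\delta\le1/15$ so small that $\kappa:=\omega(6\delta)+2\delta<\ep_0/6$.

\paragraph{Step 1: reading a register.} A \emph{trial} compares $s$ leaves on register $R$ through a chain of binary gates. It \emph{succeeds} if they all return the same digit, and then returns that digit. It returns $a$ with probability $y_R[a]^{2s}$.

The success probability lies in $[p_R^{2s},p_R^{2s-1}]$, so its $(2s)$th root tends to $p_R$ uniformly as $s\to\infty$. By counting successes in a bounded number of trials, a formula obtains an \emph{estimate} in $[0,1]$ that is within $\delta$ of $p_R$, with any desired constant confidence. The count has a bounded alphabet.

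A \emph{reading} returns the result of the first successful trial among a bounded number. Suppose that $p_R\ge3/5$. A trial returns the mode with probability at least $(3/5)^{2s}$, and some other digit with probability at most $(2/5)^{2s}$. So a reading can be made to return the mode with any desired constant confidence.

\paragraph{Step 2: the formula.} Each digit of each word in the list $(0,v,\prv(v),w,\nxt(w))$ is computed by a subformula. This is a constant, a reading, or the sum of two lookups applied to readings. We use a fresh copy of the subformula whenever the digit is needed.

Let $R$ have digit position $j$. The formula $\Phi_R$ estimates $p_{R'}$ for every register $R'$, and compares the words in the list digit by digit. Binary gates collect all these results into a single symbol from a bounded alphabet. Substituting the estimates into \eqref{eq:decode} defines a point $\hat z$. By Lemma \ref{lem:map}(a), the collected symbol determines the coefficient $\hat a$ of $F(\hat z)$ on the side of $R$, and the position in the list of the word that carries it. Comparisons involving a side whose estimated coefficient is zero are ignored.

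If $\hat a>0$, a randomized gate returns this position with probability $(2+\hat a)/3$. In all other cases, including inconsistent comparisons, it returns $\bot$. Five binary gates follow in a chain. The $i$th replaces the symbol ``position $i$'' by digit $j$ of the $i$th word, and passes on every other symbol unchanged.

The number of estimates and readings depends only on $d$. We can therefore ensure that the following holds with probability at least $1-\delta$: all estimates are accurate, and all readings of registers with $p_{R'}\ge3/5$ are correct. On this event, every side with a positive estimated coefficient has $p_{R'}\ge2/3-\delta\ge3/5$ in all its registers. So $F(\hat z)$ is evaluated correctly, and $\|\hat z-z(y)\|_1\le6\delta$.

\paragraph{Step 3: fixed points.} Assume the hypothesis of (b), and write $z=z(y)$ and $\omega=\omega(6\delta)$. Fix a side, and let $F(z)$ have coefficient $a$ on the word $v^*$ on that side.

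If $a>\omega$, then on the event above $F(\hat z)$ uses the same word, and $|\hat a-a|\le\omega$. Each register $R$ of the side therefore has $|y_R[v^*_j]-(2+a)/3|\le\kappa<1/6$, where $j$ is its position. So $v^*_j$ is its mode, and $z$ is within $3\kappa$ of $F(z)$ on this side.

If $a\le\omega$, then $\hat a\le2\omega$ on the event above, so $p_R\le(2+2\omega)/3+2\delta$. The coefficient of $z$ on this side is at most $2\omega+6\delta$, and the distance is again at most $3\kappa$.

Hence $\|F(z)-z\|_1\le6\kappa<\ep_0$, and Lemma \ref{lem:map}(c) completes the proof.
\end{proof}

A lookup can also be \emph{serialized}. In that case binary gates append its first $d-1$ input digits to a tuple, one at a time, and a final binary gate receives the tuple and the last digit and returns the share. The tuple is always the first child. This leaves the laws $\Phi_R(y)$ unchanged. The next subsection applies to either version of the formulas.

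\subsection{Construction of the deviation}
For each node $P$ of the formulas, create a \emph{pool} of actions $(P,s)$, one for each possible output $s$ of $P$. We identify the root of $\Phi_R$ with the register $R$. There is one further action $\star$, and any remaining actions form a \emph{spare} pool. The number $G$ of pools, including the spare one, is bounded.

The \emph{inputs} of a gate are its children, in order. The inputs of a leaf on register $R$ are $(R,R)$. We say that the samples $(a_1,a_2,\dots)$ \emph{fit} a node with inputs $(Q_1,\dots,Q_j)$ if $a_i$ lies in pool $Q_i$ for each $i\le j$.

Let $\lambda=1/(4G)$, and let $\eta\le\lambda$ be a small positive constant. The randomized deviation $\pi$ acts as follows.
\begin{enumerate}
\item Suppose that $a_1=\star$. For each register $R$, output $(R,\bot)$ with probability $\eta$. If $a_2$ lies in a register, output $a_2$ with probability $1/2$. With the remaining probability, output $\star$.
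\item Suppose that $a_1$ lies in a register and $a_2$ does not lie in the same register. Output $a_1$.
\item In all other cases, select each node that the samples fit with probability $\lambda$. If $P$ is selected, apply it to the symbols of the samples and output the result in pool $P$. With the remaining probability, which is at least $3/4$, output $\star$.
\end{enumerate}
Within each rule the outcomes are mutually exclusive. One evaluation of $\pi$ reads at most one share, and the choice of that share depends only on the samples and on the coins of $\pi$.

Write $\phi=\phi_\pi$. For a distribution $x$ over the actions, let $x_P$ be its restriction to pool $P$, and let $m_P=\|x_P\|_1$. For a register $R$, let $y_R=x_R/m_R$. Let $\mathsf{guess}(x)$ be the word spelled by the right modes of $y$, or $0$ if some register is empty.

\begin{lemma}\label{lem:deviation}
There are $\eta,c_0>0$, depending only on $d$, such that the following holds. If every coordinate of $\phi(x)-x$ is at most $c_0$, then $\mathsf{guess}(x)=\last$.
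\end{lemma}
\begin{proof}
Let $V=\phi(x)-x$ and $b=x[\star]$, and take $c_0<\eta/(4G)$. Let $\Gamma_P$ be the multilinear extension of the map that sends the laws of the inputs of node $P$ to the law of its output. Rule 3 sends into pool $P$ the vector
\[
f_P=\lambda\,\Gamma_P(x_{Q_1},\dots,x_{Q_j}),
\]
and we put $f_P=0$ for the spare pool. For registers $R$ and all other pools $P$, the rules give
\begin{equation}\label{eq:V}
V_R=(b/2-m_R)\,x_R+f_R+\eta b\,e_\bot,\qquad V_P=f_P-x_P .
\end{equation}

\paragraph{Step 1: the registers are occupied.} Rule 3 applies with probability at least $\sum_Pm_P^2\ge(1-b)^2/G$, where the sum is over all pools. So $c_0\ge V[\star]\ge\frac34(1-b)^2/G-b$, which forces $b\ge1/(4G)$. Then $\eta b>c_0\ge V_R[\bot]$, and \eqref{eq:V} implies
\begin{equation}\label{eq:mass}
m_R>b/2\ge1/(8G)\qquad\text{for every register }R.
\end{equation}

\paragraph{Step 2: the ideal flows.} Let $\mu_P$ be the law of the output of node $P$ when the formulas are run on $y$. Define $f^*_P=f_P$ at leaves, and $f_P^*=\lambda\Gamma_P(f^*_{Q_1},\dots,f^*_{Q_j})$ at gates. By multilinearity and \eqref{eq:mass},
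\[
f_P^*=I_P\mu_P\qquad\text{for some }I_P\in[I,1],\text{ where }I:=\lambda^G(8G)^{-2G}.
\]
The children of a gate are not registers, and all the vectors involved have $\ell_1$ norm at most one. So \eqref{eq:V} gives $\|f_P-f_P^*\|_1\le\lambda\sum_i(\|V_{Q_i}\|_1+\|f_{Q_i}-f^*_{Q_i}\|_1)$ at each gate. Different children have disjoint subtrees, so induction up the tree yields
\begin{equation}\label{eq:flow}
\|f_P-f_P^*\|_1\le\lambda\sum_{Q\text{ below }P}\|V_Q\|_1\le\lambda\|V\|_1 .
\end{equation}

Next we claim that $\sum_s\sqrt{\mu_P[s]}\le A$ for all nodes $P$, with $A$ bounded. At a leaf on $R$, each digit $s$ has mass $y_R[s]^2$, so the sum is at most $2$. At a deterministic gate the sum is at most the product of the sums of the children, because the square root is subadditive. A randomized gate has a bounded alphabet. This proves the claim.

\paragraph{Step 3: from single coordinates to the $\ell_1$ norm.} By \eqref{eq:V} and \eqref{eq:mass}, the pool of every node satisfies $V_P[s]\le\min\{c_0,f_P[s]+\eta e_\bot[s]\}$. Using \eqref{eq:flow} and $\min\{c_0,\mu\}\le\sqrt{c_0\mu}$, we obtain
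\[
\|V_P^+\|_1\le\eta+\lambda\|V\|_1+A\sqrt{c_0}.
\]
On the spare pool, $V\le0$. The coordinates of $V$ sum to zero, so $\|V\|_1=2\|V^+\|_1$. Summing over the pools and $\star$, and using $2G\lambda=1/2$, gives
\begin{equation}\label{eq:l1}
\|V\|_1\le4c_0+4G(\eta+A\sqrt{c_0}).
\end{equation}

\paragraph{Step 4: the registers solve the formulas.} Let $E=2\|V\|_1+\eta$ and $J_R=(m_R-b/2)m_R$. By \eqref{eq:V} and \eqref{eq:flow}, $\|I_R\mu_R-J_Ry_R\|_1\le E$. Both $\mu_R$ and $y_R$ have total mass one, so $|I_R-J_R|\le E$. Therefore
\[
\|\Phi_R(y)-y_R\|_1=\|\mu_R-y_R\|_1\le2E/I .
\]
The constants $G,A,I$ do not depend on $\eta$ or $c_0$. By \eqref{eq:l1}, choosing $\eta$ and then $c_0$ small enough makes $2E/I\le\delta$. Lemma \ref{lem:formula}(b) now applies.
\end{proof}

\subsection{Construction of the adversary}\label{sec:adversary}
Choose the ordering uniformly subject to $v_0=0$. Independently for each secret, choose its two shares uniformly subject to their sum. Let
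\[
q=\min_jq_j,\qquad L=\lfloor8T/n\rfloor,\qquad\zeta=\min\Big\{\frac12,\sqrt{\frac{n\ln q}{128\,T}}\Big\},
\]
so that $(1+4\zeta^2)^{2L}\le\sqrt q$.

In round $t$, the adversary evaluates $\pi$ on fresh samples from $x_t$, and obtains an action $j_t\sim\phi(x_t)$. It draws a vector $\xi_t\in\{0,1\}^N$ of independent bits. The bit at $j_t$ has mean $1/2+\zeta$, and all other bits are fair. The reward vector is
\[
u_t=\tfrac12\big(\xi_t+\zeta(\mathbf 1-x_t)\big)\in[0,1]^N .
\]

\begin{lemma}\label{lem:hidden}
If $q$ is large enough in terms of $d$, then every learner has $\Pr[\mathsf{guess}(x_t)=\last]\le1/2$ for each $t\le T$.
\end{lemma}
\begin{proof}
\textbf{Step 1: exact queries.} Consider an algorithm that makes at most $n/4$ queries to $\nxt$ and $\prv$, and then names a word. Until it asks for $\nxt(\last)$, its answers only join words into consecutive runs, and at least $3n/4$ runs remain. The run containing $0$ comes first, and the others are in uniformly random order. So any given word is $\last$ with conditional probability at most $1/(3n/4-1)$. By a union bound, the algorithm names $\last$ with probability at most $(n/4+1)/(3n/4-1)$, which is at most $3/8$ for large $n$.

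\paragraph{Step 2: a few noisy observations can be simulated without the secret.} A \emph{glimpse} of a share $a\in\BZ_m$ is a vector of $m$ independent bits, which are fair except that bit $a$ has mean $1/2+\zeta$. Each round of the interaction can be generated from at most one fresh glimpse of one share.

Fix a secret with value $s\in\BZ_m$, where $m\ge q$. Let $\mathcal P_s$ be the joint law of the first $L$ glimpses of each of its two shares. Its density with respect to fair bits is
\[
\frac1m\sum_{a\in\BZ_m}\Lambda_a\Lambda'_{s-a}.
\]
Here $\Lambda_a$ is the product of the $L$ factors $1\pm2\zeta$ determined by bit $a$ of the glimpses of the first share, and $\Lambda'_a$ is defined likewise for the second. Under fair bits the $m$ summands are independent and nonnegative, with mean $1$ and second moment at most $\sqrt m$. The Chernoff argument with $e^{-x}\le1-x+x^2/2$ shows that their average is below $1-h$ with probability at most $\exp(-h^2\sqrt m/2)$. Taking $h=m^{-1/8}$ and a union bound over $s$, we get
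\[
\sum_o\min_s\mathcal P_s(o)\ge(1-m^{-1/8})\big(1-me^{-m^{1/4}/2}\big).
\]
Let $\delta'=1/(128d)$. For large $q$ we can therefore write $\mathcal P_s=(1-\delta')\mathcal P_*+\delta'\mathcal P_s'$, where $\mathcal P_*$ and $\mathcal P'_s$ are probability laws and $\mathcal P_*$ does not depend on $s$.

\paragraph{Step 3: simulation.} We simulate the interaction using exact queries. Declare each secret \emph{exposed} independently with probability $\delta'$. For an exposed secret, query its value $s$ and draw its initial glimpses from $\mathcal P'_s$. For every other secret, draw them from $\mathcal P_*$. The first time a share needs more than $L$ glimpses, query its secret, and draw both shares from their conditional law given the secret and the initial glimpses. Generate all further glimpses from these shares.

For each ordering, this reproduces the law of the interaction exactly. The expected number of exposed secrets is $2dn\delta'=n/64$, so their number exceeds $n/8$ with probability at most $1/8$. There are at most $T/(L+1)<n/8$ other queries. Stop the simulation if it would exceed $n/4$ queries, and otherwise name $\mathsf{guess}(x_t)$. Step 1 gives $\Pr[\mathsf{guess}(x_t)=\last]\le3/8+1/8$.
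\end{proof}

\subsection{Proof of Theorems \ref{thm:k} and \ref{thm:B}}
The upper bounds follow from Lemma \ref{lem:classic}. For the lower bounds we may assume that $N$ is large in terms of $k$ or $\gamma$, since otherwise the external regret bound $\Omega(1/\sqrt T)$ suffices.

Condition on the ordering, the shares, and the history up to and including $x_t$. The mean of $u_t$ is a constant vector plus $\frac\zeta2(\phi(x_t)-x_t)$. The expected gain of $\pi$ in round $t$ is therefore
\[
\tfrac\zeta2\,\|\phi(x_t)-x_t\|_2^2 .
\]
This is always nonnegative. By Lemmas \ref{lem:deviation} and \ref{lem:hidden}, it is at least $\zeta c_0^2/2$ with probability at least $1/2$. So the expected regret is at least
\begin{equation}\label{eq:final}
\zeta c_0^2/4=\Omega_d\Big(\min\Big\{1,\sqrt{n\log q/T}\Big\}\Big).
\end{equation}
It remains to choose the radices so that the pools fit into $[N]$ and $\pi$ is an allowed deviation.

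\paragraph{Case 1: $k$ samples.} Take $d=k$ and $q_1=\dots=q_d=\lfloor N/(2G)\rfloor$. The nodes use at most $N/2+O_k(1)$ actions. Each node has at most $k$ inputs, so $\pi$ uses at most $k$ samples. Since $n=\Omega_k(N^k)$ and $\log q=\Omega(\log N)$, Theorem \ref{thm:k} follows from \eqref{eq:final}.

\paragraph{Case 2: part of a second sample.} Take $d=\lceil2/\gamma\rceil+1$, serialize the lookups, and set
\[
q_1=\dots=q_{d-1}=\big\lfloor(N/(4G))^{1/(d-1)}\big\rfloor,\qquad q_d=\lfloor B/(4G)\rfloor .
\]
For large $N$, the largest radix is $q_d$. The pools that hold tuples contain at most $N/4+O_\gamma(1)$ actions in total. The pools of the other nodes contain at most $B/4+O_\gamma(1)<B$ actions, and we number those actions first.

Every node now has at most two inputs, and neither a second input nor a register holds tuples. The rules use $a_2$ only to test whether it lies in such a pool and, if it does, to read it. So $\pi$ depends on $a_2$ only through $\min\{a_2,B\}$. Since $n=\Omega_\gamma(NB)$ and $\log q=\Omega_\gamma(\log N)$, Theorem \ref{thm:B} follows from \eqref{eq:final}. \qed

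\section{Application: infinite classes}\label{sec:infinite}
Let $\mathcal X$ be a countable set of actions, and let the adversary choose rewards from $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. Call the class \emph{$k$-learnable} if its minimax $k$-sample swap regret tends to zero. A \emph{restriction} is obtained by passing to nonempty subsets of $\mathcal X$ and $\mathcal F$. An \emph{infinite identity} consists of actions $a_1,a_2,\dots$ and rewards $f_1,f_2,\dots$ such that $f_i(a_j)=1$ exactly when $i=j$.

\begin{theorem}\label{thm:infinite}
For the point functions on $\mathbb N$, the minimax two-sample swap regret is at least an absolute positive constant for every $T$. For any class of finite Littlestone dimension, the following are equivalent:
\begin{enumerate}
\item[(i)] every restriction is $k$-learnable for every $k$;
\item[(ii)] every restriction is $2$-learnable;
\item[(iii)] the class contains no infinite identity.
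\end{enumerate}
\end{theorem}
\begin{proof}
Apply the construction with $d=1$ and $W=\{0,1,2,\dots\}$ in its usual order. Replace each sum of two lookups by the unary gate $\nxt$ or $\prv$. The proofs of Lemmas \ref{lem:map}--\ref{lem:deviation} apply to countable alphabets. Now the path has no last word, so $\|F(z)-z\|_1\ge\ep_0$ on all of $Z$. We obtain a two-sample deviation on a countably infinite action set such that, for every $x$, some coordinate $j$ of $\phi(x)-x$ exceeds $c_0$. The adversary plays $u_t=e_j$ for such a coordinate at $x_t$, and the deviation gains $c_0$ in every round. This proves the first claim and shows that (ii) implies (iii). Clearly (i) implies (ii).

For the last implication we use a standard indiscernibility argument (see \cite{MS14}). Since the Littlestone dimension is finite, there is an $m$ such that $\mathcal F$ does not realize all thresholds on any $m$ ordered actions. We claim that every infinite sequence of actions has an infinite subsequence on which each $f\in\mathcal F$ takes one of its two values fewer than $2m$ times. By Ramsey's theorem, pass to a subsequence on which all increasing $2m$-tuples realize the same set of patterns. If some $f$ took both values at least $2m$ times, this set would contain $0^m1^m$ or $1^m0^m$. Sliding a window of length $2m$ along the subsequence would then realize all thresholds on $m$ actions, a contradiction.

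Assume (iii), which passes to restrictions, and fix $\ep\in(0,1)$. Say that a distribution $x$ \emph{covers} an action $a$ if $f(a)\le f(x)+\ep$ for all $f\in\mathcal F$, where $f(x)$ is the mean of $f$ under $x$. We show that there is a finite set $Y\subseteq\mathcal X$ such that every action is covered by a distribution on $Y$.

If not, choose actions $a_1,a_2,\dots$ so that none is covered by a distribution on its predecessors. Pass to a subsequence as in the claim, and let $\bar x$ be uniform on its first $\lceil2m/\ep\rceil$ terms. For each later $i$, some $f_i$ has $f_i(a_i)=1$ and $f_i(\bar x)<1-\ep$. Then $f_i$ has more than $2m$ zeros on the subsequence, and hence fewer than $2m$ ones. Color each pair $i<j$ by $(f_i(a_j),f_j(a_i))$. An infinite homogeneous set can only have color $(0,0)$, and so is an infinite identity. This contradicts (iii).

Finally, run the learner of Lemma \ref{lem:classic} on $Y$. Any deviation with values in $\mathcal X$ can be replaced by a randomized deviation with values in $Y$, at a loss of at most $\ep$. The regret is therefore at most $\ep+\sqrt{|Y|^k\ln|Y|/(2T)}$. Since $\ep$ was arbitrary, (i) follows.
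\end{proof}

\end{document}
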